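# Robust Finite Learning Aided by Context

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain, Ott, Sharma and Stephan showed that context can make an unlearnable class of computable functions learnable, even after a general recursive operator has transformed the data. Their learner for $a$ out of $a+1$ functions works in the limit, and they asked whether it can do without mind changes. We prove that it can. One class, which is not **Bc**-learnable, works for every $a$ and for every recursive operator, general or not.

We also strengthen their theorem on selected contexts. We replace its hypothesis by a weaker condition, which is also necessary for classes with no learnable cone. For the $\{0,1\}$-valued computable functions, we select robust contexts that need no mind change, on all but finitely many targets, under every general recursive operator that is constant on no cone.

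## 1 Introduction

A learning system often does better on a task when it also sees data from related tasks, called *contexts* [4]. In inductive inference, Angluin, Gasarch and Smith [1] and Kinber, Smith, Velauthapillai and Wiehagen [15] proved that context can make the difference between learnability and unlearnability. Their examples write a program for one function into the values of another. Case, Jain, Ott, Sharma and Stephan [5] showed that the advantage survives transformations that erase such values. The price was that learners which had answered once and for all now converged only in the limit. This paper studies when that price must be paid.

### 1.1 Robust Identification and Coding

Following a proposal of Bārzdiņš, Fulk [9] called a class *robustly* learnable if its image under each general recursive operator is learnable. Jain, Smith and Wiehagen [13] found that this leaves room for "topological" coding. The proofs in [5] use such coding: two functions agree for so long that the first disagreement of their images *bounds* a program for one of them. A theorem of Freivalds and Wiehagen [8] turns the bound into a program, but only in the limit.

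Our main tool makes the position of the first disagreement an *exact* code for the program, under many operators at once. Each operator receives a computable partition of the natural numbers into labelled windows. These partitions are nested, so that a single deviation from a function can be made to appear, under each operator, in a window with a prescribed label.

### 1.2 Models and Results

In learning from *arbitrary* contexts, the learner sees $b$ distinct members of a class and must identify $a$ of them. Write **Fin** for identification without mind changes. It is shown in [15] that $(a,a+1)\mathbf{Fin}\not\subseteq\mathbf{Bc}$. The robust counterpart, Theorem 3.4 of [5], is $(a,a+1)\mathbf{RobEx}\not\subseteq\mathbf{Bc}$.

Footnote 2 of [5] adds that the mind changes can be removed by supplying $a+2$ functions, or by tolerating finitely many errors in the programs. It leaves open whether
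$$(a,a+1)\mathbf{RobFin}\not\subseteq\mathbf{Bc}.$$
We know of no solution in the later work on robust learning [6, 11, 14, 18] or in other work on parallel learning [12, 16]. Theorem 3.2 proves this noninclusion. Its witness also withstands operators that are not general.

In learning from *selected* contexts, each target is paired with a chosen member of its class. Theorem 4.4 of [5] shows that this can be done robustly for every class with a dense, computably enumerable subclass. In Section 4 we give a strictly weaker sufficient condition, which is exact for classes with no learnable cone. We then apply the coding tool to remove mind changes for the $\{0,1\}$-valued functions. Section 5 shows that several restrictions in these theorems cannot be dropped.

## 2 Preliminaries

Let $\omega$ be the set of natural numbers, and fix an acceptable numbering $\varphi_0,\varphi_1,\dots$. The least program for $f$ is $MinInd(f)$. The total computable functions form $REC$, and the $\{0,1\}$-valued ones form $REC_{0,1}$. A class of total functions is *computably enumerable* (c.e.) if it is empty or uniformly computable.

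We treat total functions as infinite strings, write $f[n]=f(0)\dots f(n-1)$, and use $\preceq$ for the prefix relation. Two finite or infinite strings $u,v$ *split*, written $u\mid v$, if they differ at a position where both are defined. The least such position is $\Delta(u,v)$. It does not change when $u$ and $v$ are extended.

We apply recursive operators only to total functions and use only their total outputs. So we may represent a *recursive operator* by a total computable $\preceq$-monotone map $\Theta:\omega^*\to\omega^*$, with $\Theta(f)=\bigcup_n\Theta(f[n])$. It is *general* if $\Theta(f)$ is total for every total $f$. We put
$$\Theta(S)=\{\Theta(f): f\in S\text{ and }\Theta(f)\text{ is total}\}.$$
From $e$ one can compute a program $\Theta\langle e\rangle$ that computes $\Theta(\varphi_e)$ whenever $\varphi_e$ and $\Theta(\varphi_e)$ are total.

A *learner* is a total computable map that reads longer and longer prefixes of its input functions, in parallel, and outputs hypotheses or the symbol "?". It **Ex**-identifies $f$ if its hypotheses converge to a program for $f$. It **Bc**-identifies $f$ if all but finitely many of its outputs are programs for $f$. A *mind change* is the replacement of a hypothesis by a different one. **Ex** and **Bc** also denote the collections of classes that a single learner can identify.

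**Fact 2.1**

(a) Every subclass of a c.e. class is in **Ex** [10]. Adding finitely many computable functions to a class in **Ex** gives a class in **Ex**.

(b) There is a learner which, given any $f\in REC$ and any $c\ge MinInd(f)$, converges to a program for $f$ [8].

(c) $REC_{0,1}$ is not in **Bc** [2, 7], and it is not the union of two classes in **Ex** [19].

Part (c) is usually stated for $REC$. It transfers to $REC_{0,1}$ through the effectively invertible coding $f\mapsto 0^{f(0)}10^{f(1)}1\cdots$.

## 3 Finite Learning From Arbitrary Contexts

**Definition 3.1 ([5, 15])** A class $U\subseteq REC$ is in $(a,b)\mathbf{Fin}$ if some learner, on any $b$ pairwise distinct members of $U$, outputs a $b$-tuple of programs, never changes it, and is correct in at least $a$ coordinates. A class $S$ is in $(a,b)\mathbf{RobFin}$ if $\Theta(S)\in(a,b)\mathbf{Fin}$ for every general recursive $\Theta$.

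**Theorem 3.2** *There is a class $S\subseteq REC_{0,1}$ with $S\notin\mathbf{Bc}$ such that $\Theta(S)\in(a,a+1)\mathbf{Fin}$ for every $a\ge1$ and every recursive operator $\Theta$, general or not. In particular, $(a,a+1)\mathbf{RobFin}\not\subseteq\mathbf{Bc}$.*

The number of correct programs is optimal, because identifying all inputs, even in the limit, is possible only for classes in **Ex** [5, Section 3]. Our learner can also name $a$ coordinates in which it is correct, a property called *superlearning* in [15].

The proof uses splittings, as in the construction of minimal degrees (see [17]). In this section, strings to which operators are applied are binary.

A *$\Theta$-splitting above $\tau$* is a pair of extensions $\tau',\tau''$ of $\tau$ with $\Theta(\tau')\mid\Theta(\tau'')$. Both images are then longer than $\Theta(\tau)$, and any given total function differs from at least one of them at the position $\Delta(\Theta(\tau'),\Theta(\tau''))$.

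A *channel* is a pair $(\Theta,\pi)$ such that there is a $\Theta$-splitting above every extension of $\pi$. In a channel, every extension of $\pi$ has further extensions with arbitrarily long images.

**Lemma 3.3** *One can attach a total computable function to every nonempty finite list of channels so that the following holds.*

*Let $(\Theta_1,\pi_1),\dots,(\Theta_n,\pi_n)$ be a list of channels, where $n\ge0$, and let $d_k$ be the function attached to its first $k$ entries. Let $\pi$ extend all the $\pi_k$. Call $f\in\{0,1\}^\omega$ **addressable** if for all $e,m$ there is a string $\sigma\succeq f[m]$ such that, for every $k\in\{1,\dots,n\}$ with $\Theta_k(f)$ total,*
$$\Theta_k(\sigma)\mid\Theta_k(f)\quad\text{and}\quad d_k\bigl(\Delta(\Theta_k(\sigma),\Theta_k(f))\bigr)=e .$$

(a) *If $\Theta_1,\dots,\Theta_n$ are general, then every binary $f\succeq\pi$ is addressable.*

(b) *In all cases, there are a recursive operator $\Gamma$ and $q\in REC$ such that, for every $h\in\{0,1\}^\omega$, the function $\Gamma(h)$ is an addressable extension of $\pi$ and $\Gamma(h)(q(i))=h(i)$ for all $i$.*

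**Proof.** Fix $\lambda\in REC$ taking every value infinitely often. For $k=0,\dots,n$ we define a strictly increasing $t_k\in REC$ with $t_k(0)=0$. The interval $[t_k(s),t_k(s+1))$ is *window $s$ of level $k$*, and its *label* is $\lambda(s)$. We let $d_k(x)$ be the label of the level-$k$ window containing $x$.

*The windows.* Put $t_0(s)=s$. Let $k\ge1$, and suppose that $t_{k-1}$ and $t_k(s)$ are defined. Let $p_k(s)$ be the least $j$ such that $\lambda(j)=\lambda(s)$, $t_{k-1}(j)>t_k(s)$, and

> (P) every $\rho\succeq\pi_k$ of length $t_k(s)$ has an extension $\rho'$ of length $t_{k-1}(j)$ with $|\Theta_k(\rho')|\ge t_k(s)$. If $\Theta_k$ is general, we require this of all extensions $\rho'$ of that length.

For this $j$, let $t_k(s+1)$ be the least $t>t_{k-1}(j+1)$ such that

> (Q) above every $\tau\succeq\pi_k$ of length $t_{k-1}(j+1)$ there is a $\Theta_k$-splitting by strings of length $t$ whose images differ at a position below $t$.

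Both conditions concern finitely many strings and are decidable. Whether $\Theta_k$ is general is one fixed bit of advice. Condition (P) holds for all large $j$, by the channel property or, in the general case, by König's Lemma. Condition (Q) holds for all large $t$ by the channel property. Hence $t_k$, $p_k$ and $d_k$ are total and computable, and they depend only on the first $k$ channels.

*Sending a label.* Fix $s\ge|\pi|$. Put $s_n=s$ and $s_{k-1}=p_k(s_k)$ for $k=n,\dots,1$. Let $[l_k,r_k)$ be window $s_k$ of level $k$. All these windows have label $\lambda(s)$, and
$$s\le l_n<\dots<l_0<r_0<\dots<r_n .$$
Call an extension $f$ of $\pi$, of length at least $l_0$, *ready for $s$* if $|\Theta_k(f[l_0])|\ge l_k$ for $k=1,\dots,n$.

Suppose that a total $f$ is ready for $s$. Put $\tau_0=f[r_0]$. For $k=1,\dots,n$, extend $\tau_{k-1}$ to a string $\tau_k$ of length $r_k$. If $\Theta_k(f)$ is total, use (Q) to make $\Theta_k(\tau_k)$ differ from $\Theta_k(f)$ below $r_k$. Let $\sigma=\tau_n$.

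Both $\sigma$ and $f$ extend $f[l_0]$, so their $\Theta_k$-images agree below $l_k$. Therefore
$$l_k\le\Delta(\Theta_k(\sigma),\Theta_k(f))<r_k$$
whenever $\Theta_k(f)$ is total, and $d_k$ maps this position to $\lambda(s)$. Moreover $\sigma\succeq f[s]$. Each label occurs for arbitrarily large $s$, so a function that is ready for all $s\ge|\pi|$ is addressable.

*Part (a).* By the stronger form of (P), every binary $f\succeq\pi$ is ready for every $s\ge|\pi|$.

*Part (b).* Every extension of $\pi$ of length $l_n$ has an extension of length $l_0$ that is ready for $s$: apply (P) for $k=n,\dots,1$, in this order.

To compute $\Gamma(h)$, first pad $\pi$ with zeros to length $t_n(|\pi|)$. At step $i=0,1,\dots$ let $s=|\pi|+i$, so that the current string has length $l_n=t_n(s)$. Take its lexicographically first extension of length $l_0$ that is ready for $s$, append $h(i)$, and pad with zeros to length $r_n=t_n(s+1)$. Let $q(i)$ be the number $l_0$ used at step $i$, which does not depend on $h$. Then $\Gamma$ and $q$ are as required. □

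**Proof of Theorem 3.2.** List all recursive operators as $\Theta_0,\Theta_1,\dots$ and all learners as $M_0,M_1,\dots$. As in [5, Theorem 3.4], we construct, noneffectively, functions $g_n$ branching off a chain $\sigma_0\preceq\sigma_1\preceq\cdots$. We also maintain a list $L$ of channels. Initially $\sigma_0$ and $L$ are empty.

*Stage $n$.*

1. If $(\Theta_n,\sigma_n)$ is not a channel, call $n$ *passive*, and choose $\pi_n\succeq\sigma_n$ with no $\Theta_n$-splitting above it.

   Otherwise call $n$ *active*. Using at most $n$ successive splittings, choose $\pi_n\succeq\sigma_n$ such that $\Theta_n(\pi_n)$ splits with every total function among $\Theta_n(g_0),\dots,\Theta_n(g_{n-1})$. Append $(\Theta_n,\pi_n)$ to $L$, and let $D_n$ be the function that Lemma 3.3 attaches to the new list.

2. Apply Lemma 3.3(b) to $L$ and $\pi_n$. The learner $M_n$ does not **Bc**-identify all of $\Gamma(REC_{0,1})$. Otherwise, running it on $\Gamma(h)$ and composing its hypotheses with $q$ would **Bc**-identify every $h\in REC_{0,1}$. Choose $g_n\in\Gamma(REC_{0,1})$ on which $M_n$ fails, and let $e_n$ be a program for $g_n$.

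3. Since $g_n\succeq\pi_n$ is addressable, we can choose $\sigma_{n+1}\succeq\pi_n$ such that, for every active $k\le n$ with $\Theta_k(g_n)$ total,
$$\Theta_k(\sigma_{n+1})\mid\Theta_k(g_n)\quad\text{and}\quad D_k\bigl(\Delta(\Theta_k(\sigma_{n+1}),\Theta_k(g_n))\bigr)=e_n .$$

Let $S=\{g_n:n\in\omega\}$. Step 2 gives $S\notin\mathbf{Bc}$. Now fix $k$ and $a$, and write $h_i=\Theta_k(g_i)$.

If $k$ is passive, the total functions $h_i$ with $i\ge k$ all coincide, since two different ones would give a splitting above $\pi_k$. So $\Theta_k(S)$ is finite, and a finite table identifies every input.

Let $k$ be active. Put $w=\Theta_k(\pi_k)$, and let $F$ be the set of total $h_i$ with $i<k$. By step 1, the members of $\Theta_k(S)$ that do not extend $w$ are exactly those in $F$. If $k\le i<j$ and $h_i,h_j$ are total, then $g_j\succeq\sigma_{i+1}$, so step 3 gives
$$h_i\ne h_j\quad\text{and}\quad D_k(\Delta(h_i,h_j))=e_i. \tag{1}$$

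On $a+1$ distinct members of $\Theta_k(S)$, the learner proceeds as follows, answering "?" until it has finished.

- It recognizes each input that does not extend $w$ from a finite table for $F$, and assigns a correct program to it.
- For every two inputs $u,v$ extending $w$, it finds $x=\Delta(u,v)$ and runs the program $p=\Theta_k\langle D_k(x)\rangle$ on $x$. It assigns $p$ to whichever of $u,v$ has the value $\varphi_p(x)$ at $x$.
- It outputs the assigned programs, with $0$ in any unassigned coordinate.

Suppose that $\{u,v\}=\{h_i,h_j\}$ with $k\le i<j$. By (1), $p$ computes $h_i$. Thus $\varphi_p(x)$ converges, and $p$ is assigned to $h_i$. So the procedure terminates and every assigned program is correct. The only input that can remain unassigned is the $h_j$, $j\geq k$, with the largest subscript. Hence at least $a$ programs are correct. □

If only general operators are considered, the functions $g_n$ can be chosen almost freely. Call $E\subseteq REC_{0,1}$ *dense* if every binary string has an extension in $E$.

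**Theorem 3.4** *For any dense classes $E_0,E_1,\ldots\subseteq REC_{0,1}$, there is a class that meets every $E_n$ and lies in $(a,a+1)\mathbf{RobFin}$ for all $a\ge1$.*

**Proof.** Repeat the construction with a list of the general recursive operators only. In step 2 choose any $g_n\in E_n$ extending $\pi_n$. It is addressable by Lemma 3.3(a), and the learner is unchanged. □

For example, the class can contain a finite variant of every member of $REC_{0,1}$. It can simultaneously defeat any countable family of learners, with or without oracles, each of which fails on a dense subclass of $REC_{0,1}$.

## 4 Learning From Selected Contexts

We turn to the model in which the context is chosen to suit the target.

**Definition 4.1 ([5])** A *context mapping* for $S\subseteq REC$ is any map $C:S\to S$. For general recursive $\Theta$, put
$$P(\Theta,C)=\{(\Theta(f),\Theta(C(f))):f\in S\}.$$
A set of pairs is *learnable* if some learner, on each pair in it, converges to a program for the first component. We call $C$ *robust* if $P(\Theta,C)$ is learnable for every general recursive $\Theta$. The classes with a robust context mapping form **RobSelEx**.

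Let $Init(S)$ be the set of finite prefixes of members of $S$. For $\tau\in Init(S)$, the class $S_\tau=\{f\in S:\tau\preceq f\}$ is a *cone* of $S$.

**Definition 4.2** A function $h$ is a *flat value* of a general recursive $\Theta$ on $S$ if $\Theta(S_\tau)=\{h\}$ for some cone $S_\tau$. The flat values form the class $Flat(\Theta,S)$. The class $S$ is *nowhere learnable* if none of its cones is in **Ex**.

Both $REC$ and $REC_{0,1}$ are nowhere learnable, by Fact 2.1(c).

**Theorem 4.3** *Let $S\subseteq REC$. If $Flat(\Theta,S)\in\mathbf{Ex}$ for every general recursive $\Theta$, then $S\in\mathbf{RobSelEx}$. If $S$ is nowhere learnable, the converse holds as well.*

The converse rests on a lemma whose proof erases the context, a device taken from [5, Theorem 5.1].

**Lemma 4.4** *Let $S$ be nowhere learnable, and let $C$ be a robust context mapping for $S$. Then every cone of $S$ contains some $f$ together with $C(f)$. Consequently, $(h,h)\in P(\Theta,C)$ for every $h\in Flat(\Theta,S)$.*

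**Proof.** Suppose that $C$ moves every member of $S_\tau$ out of $S_\tau$. Let $\Psi(f)=f$ if $\tau\preceq f$, and $\Psi(f)=0^\omega$ otherwise. Then $P(\Psi,C)\supseteq S_\tau\times\{0^\omega\}$. Robustness gives $S_\tau\in\mathbf{Ex}$, a contradiction. □

**Proof of Theorem 4.3.** For the converse, run a learner for $P(\Theta,C)$ on two copies of the input. By Lemma 4.4, this **Ex**-identifies $Flat(\Theta,S)$.

For the first assertion we refine the proof of [5, Theorem 4.4]. We may assume that $S$ is infinite. List it without repetition as $f_0,f_1,\dots$, and list the general recursive operators as $\Theta_0,\Theta_1,\dots$. Choose $m_n$ such that
$$|\Theta_k(f_n[m_n])|\ge MinInd(\Theta_k(f_n))\qquad\text{for all }k\le n.$$

To define $C(f_n)$, take any *starting string* $\tau\in Init(S)$ extending $f_n[m_n]$. Treat $k=0,\dots,n$ in turn. If some $g\in S_\tau$ has $\Theta_k(g)\ne\Theta_k(f_n)$, extend $\tau$ along $g$ until $\Theta_k(\tau)\mid\Theta_k(f_n)$. Otherwise leave $\tau$ unchanged; in this case $\Theta_k(S_\tau)=\{\Theta_k(f_n)\}$. Finally choose $C(f_n)\in S_\tau$.

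For $n\ge k$, the pair $(u,v)=(\Theta_k(f_n),\Theta_k(C(f_n)))$ now satisfies
$$u=v\in Flat(\Theta_k,S),\qquad\text{or}\qquad u\ne v\ \text{ and }\ \Delta(u,v)\ge MinInd(u).$$

Fix $k$. Let $F=\{\Theta_k(f_n):n<k\}$, and let $c$ bound the least programs of its members. While its inputs $u,v$ agree, the learner simulates an **Ex**-learner for $Flat(\Theta_k,S)\cup F$. If they disagree, it switches to the learner of Fact 2.1(b), run on $u$ with the bound $\max(c,\Delta(u,v))$. In either case it converges to a program for $u$. □

**Corollary 4.5** *If $S\subseteq REC$ and $Init(S)$ is c.e., then $S\in\mathbf{RobSelEx}$.*

**Proof.** For $\tau\in Init(S)$, obtain $g_\tau$ from $\tau$ by repeatedly passing to the first enumerated one-symbol extension in $Init(S)$. The functions $g_\tau$ form a c.e. class, although they need not belong to $S$.

Every prefix of $g_\tau$ is a prefix of a member of $S_\tau$. So, for general $\Theta$, the equation $\Theta(S_\tau)=\{h\}$ implies $\Theta(g_\tau)=h$. Thus $Flat(\Theta,S)$ lies in the c.e. class $\{\Theta(g_\tau):\tau\in Init(S)\}$. Apply Fact 2.1(a) and Theorem 4.3. □

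Theorem 4.4 of [5] assumes a c.e. subclass $E\subseteq S$ with $Init(E)=Init(S)$. This makes $Init(S)$ c.e., so Corollary 4.5 contains that theorem.

The corollary is strictly more general. List all strings as $\rho_0,\rho_1,\dots$ and all c.e. classes as $E_0,E_1,\dots$. By diagonalization, choose a computable $f_n\succeq\rho_n$ outside $E_0\cup\dots\cup E_n$. Then $S=\{f_n:n\in\omega\}$ has $Init(S)=\omega^*$, but it has no infinite c.e. subclass.

The freedom to choose the starting string lets us combine this construction with Lemma 3.3.

**Theorem 4.6** *There is a robust context mapping $C$ for $REC_{0,1}$ such that the following hold for every general recursive $\Theta$ with no flat value on $REC_{0,1}$.*

(a) *$\Theta(f)\ne\Theta(C(f))$ for all but finitely many $f\in REC_{0,1}$.*

(b) *The pairs in $P(\Theta,C)$ with distinct components are learnable without mind changes.*

(c) *All of $P(\Theta,C)$ is learnable with at most one mind change.*

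**Proof.** We use the notation of the proof of Theorem 4.3, with $S=REC_{0,1}$. Call $k$ *active* if $\Theta_k$ has no flat value on $S$. Then $(\Theta_k,\epsilon)$ is a channel, where $\epsilon$ is the empty string. Let $L_n$ list these channels for the active $k\le n$, in order. For active $k$, let $D_k$ be the function attached to $L_k$.

Apply Lemma 3.3(a) to $L_n$ and $f_n$, with $m=m_n$ and $e=MinInd(f_n)$. Use the resulting $\sigma$ as the starting string for $C(f_n)$. The flat values of each general recursive operator on $S$ form a class in **Ex**, by the proof of Corollary 4.5, so $C$ is robust. Moreover, for active $k$ and $n\ge k$, the two images differ and
$$D_k\bigl(\Delta(\Theta_k(f_n),\Theta_k(C(f_n)))\bigr)=MinInd(f_n). \tag{2}$$
This proves (a).

For (b), fix an active $k$. Let $x^*$ bound the first disagreements of the unequal pairs with $n<k$. By (2), different $n\ge k$ give different first disagreements. So only finitely many pairs have their first disagreement at or below $x^*$. The learner waits for the first disagreement $x$. If $x>x^*$, it outputs $\Theta_k\langle D_k(x)\rangle$. Otherwise it waits until exactly one of the finitely many candidate pairs fits the data, and answers from a table.

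For (c), the set $H=\{h:(h,h)\in P(\Theta_k,C)\}$ is finite by (a). First read enough values to distinguish its members. If the inputs agree so far and fit a member of $H$, conjecture that member. If a disagreement is ever seen, adopt the answer of the learner from (b). □

## 5 Limits of Learning Without Mind Changes

The learners of Section 3 depend noneffectively on the operator, and this is unavoidable. For other differences between robust and uniformly robust learning, see [6].

**Proposition 5.1** *Let $a\ge1$, and let $S\subseteq REC$ have at least $a+3$ members. No algorithm converts every index of a general recursive $\Theta$ into an $(a,a+1)\mathbf{Fin}$-learner for $\Theta(S)$.*

**Proof.** Suppose that some algorithm does. Choose $a+3$ members of $S$, and choose $\ell$ so that their prefixes of length $\ell$ differ. Take a computable colouring $c:\omega^\ell\to\{0,\dots,a\}$ that uses colours $0$ and $1$ twice on these prefixes, and every other colour once.

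By the Recursion Theorem, we may define $\Theta$ using its own index. Simulate the algorithm on that index, and then simulate the resulting learner on the inputs $i\,0^\omega$, $i=0,\dots,a$. If the whole simulation first yields a hypothesis $(p_0,\dots,p_a)$ at step $t$, having read at most $t$ values of each input, let
$$\Theta(f)=c(f[\ell])\,0^t\,f .$$
If it never does, let $\Theta(f)=c(f[\ell])\,0^\omega$. This operator is general recursive, since it can write one zero for each simulation step.

In the second case, the learner gives no answer on $a+1$ distinct members of $\Theta(S)$. In the first case, for each $i\in\{0,1\}$, one of the two chosen functions of colour $i$ has an image that $p_i$ does not compute. On these two images, together with one image for each other colour, the learner is wrong twice. □

Next we show that Theorem 4.6 needs a restriction on the operators, and that the one mind change in part (c) is necessary.

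**Proposition 5.2** *Let $C$ be any robust context mapping for $REC_{0,1}$.*

(a) *For some general recursive $\Theta$, the set $P(\Theta,C)$ is not learnable with any fixed finite bound on mind changes.*

(b) *For some general recursive $\Theta$ with no flat value on $REC_{0,1}$, the set $P(\Theta,C)$ is not learnable without mind changes.*

**Proof.** (a) Let $\Theta(f)(x)=f(2x+1)$ if $f(0)=f(2)=\dots=f(2x)=0$, and $\Theta(f)(x)=0$ otherwise. Every $\rho0^\omega$ with $\rho$ binary is a flat value. By Lemma 4.4, a learner must succeed on all pairs $(\rho0^\omega,\rho0^\omega)$. Feed it zeros on both inputs until it conjectures the current function, then feed it a $1$, and repeat. This forces any number of mind changes.

(b) Fix $f_0\in REC_{0,1}$. Let $\Theta(f)(x)=0$ if $f[x+1]$ is a prefix of $f_0$ or of $C(f_0)$, and $\Theta(f)(x)=1+f(x)$ otherwise. Every cone has a subcone on which $\Theta$ copies the tail of its input with $1$ added, so there is no flat value.

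The pair $(0^\omega,0^\omega)$ lies in $P(\Theta,C)$. A learner without mind changes therefore commits to a program for $0^\omega$ on some $(0^m,0^m)$. Choose a binary $\tau\succeq f_0[m]$ that is a prefix of neither $f_0$ nor $C(f_0)$. By Lemma 4.4, some $f$ and $C(f)$ both extend $\tau$. Their images begin with $0^m$, but $\Theta(f)\ne0^\omega$, so the learner fails. □

Finally, Theorem 4.6 becomes false if $REC_{0,1}$ is replaced by $REC$. The middle step of the next proof is an effective version of the argument for Galvin's partition theorem for pairs of reals (see [3]).

**Theorem 5.3** *There is a general recursive $\Theta$ with no flat value on $REC$ such that, for every robust context mapping $C$ for $REC$, the pairs in $P(\Theta,C)$ with distinct components are not learnable without mind changes.*

**Proof.** *The operator.* Regard $\varphi_e$ as a partial map $T_e:\{0,1,2\}^*\to\omega^*$. For a given $e$, say that $t$ *certifies* $w$ if $T_e(w),T_e(w0),T_e(w1),T_e(w2)$ converge within $t$ steps, and the last three extend the first and split pairwise.

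Given $f$, write $f(0)=\langle e,t_0\rangle$. For $i\ge1$ write $f(i)=2t_i+b_i$ with $b_i\in\{0,1\}$. Put $w_0=\epsilon$ and $w_i=b_1\dots b_i$. Define $\Theta(f)$ by three cases:

1. If $t_0$ does not certify $w_0$, then $\Theta(f)=f$.
2. If the least $i$ for which $t_i$ does not certify $w_i$ is positive, then $\Theta(f)$ is $T_e(w_{i-1}2)$ followed by $f$.
3. If every $t_i$ certifies $w_i$, then $\Theta(f)=\bigcup_iT_e(w_i)$.

This operator is general recursive, since it can output $T_e(w_i)$ once $w_0,\dots,w_i$ are certified. If a cone contains a function in case 1 or 2, then $\Theta$ is one-to-one on a subcone. Otherwise, two members of the cone with the same $f(0)$ and different values of some $b_i$ have different images. So there is no flat value.

*A tree on which a given learner fails.* Let $M$ be a learner on pairs. Say that $M$ *succeeds* on a pair of total functions if its first hypothesis exists and computes the first component.

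Call a pair $(u,v)$ of strings of equal length *refuted* if $M$, reading it, produces a first hypothesis $p$ with $\varphi_p(x){\downarrow}\ne u(x)$ for some $x<|u|$. This property is c.e. and is preserved under extension. If $M$ succeeds on a total pair extending $(u,v)$, then $(u,v)$ has a refuted extension: follow that pair beyond $(u,v)$ and beyond the first hypothesis, and then change the next value of the first component.

The *weight* of a splitting pair $u,v$ of equal length is the number of refuted pairs among $(u,v)$ and $(v,u)$. Let $W(\rho)$ be the largest weight of such a pair of extensions of $\rho$. Choose $\rho_0$ minimizing $W$, and put $r=W(\rho_0)$. Since $W$ cannot increase under extension, $W(\rho)=r$ for all $\rho\succeq\rho_0$. Above any such $\rho$ we can therefore find a pair of weight $r$ by effective search.

The learner succeeds on no total extension of such a pair, in either order. For a refuted order this is clear. For an unrefuted order, success would yield a pair of weight greater than $r$.

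Put $T(\epsilon)=\rho_0$. Given $T(w)$, find a pair $u,v$ of weight $r$ above it, and then a pair $v',v''$ of weight $r$ above $v$. Define the children by $T(w0)=u$, $T(w1)=v'$ and $T(w2)=v''$. Then $T$ is total and computable, and $M$ fails on any two total functions extending different children of one node.

*The contradiction.* Suppose that $C$ is robust and that $M$ succeeds on all pairs in $P(\Theta,C)$ with distinct components. Let $T=T_e$, let $t_0$ certify $\epsilon$, and put $z=\langle e,t_0\rangle$. For $h\in REC_{0,1}$, write $T(h)=\bigcup_iT(h[i])$. Choosing certifying times gives a computable $f_h$ with $f_h(0)=z$ and $\Theta(f_h)=T(h)$.

Suppose first that $C(f_h)(0)=z$. Then $\Theta(C(f_h))$ and $T(h)$ either are equal or extend different children of one node. The latter is excluded by the assumption on $M$. Hence $(T(h),T(h))\in P(\Theta,C)$, and by robustness these functions $T(h)$ form a class in **Ex**.

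Suppose next that $C(f_h)(0)\ne z$. Let $\Theta'(f)=\Theta(f)$ if $f(0)=z$, and $\Theta'(f)=0^\omega$ otherwise. Then $(T(h),0^\omega)\in P(\Theta',C)$, so these functions $T(h)$ also form a class in **Ex**.

The functions $h$ and $T(h)$ are uniformly computable from each other. Thus $REC_{0,1}$ is the union of two classes in **Ex**, contrary to Fact 2.1(c). □

## 6 Conclusion

The separation $(a,a+1)\mathbf{Fin}\not\subseteq\mathbf{Bc}$ of Kinber, Smith, Velauthapillai and Wiehagen holds robustly, with no extra input, no errors and no mind changes. This answers the question in [5]. The proof shows that topological coding can carry an exact program through recursive operators, where the arguments of [5] carried a bound on one. Stricter notions such as hyperrobustness [18], which use one learner for many operators, are not covered.

For selected contexts, flat values determine exactly which nowhere learnable classes are in **RobSelEx**. On $REC_{0,1}$, one robust context mapping needs at most one mind change under every general recursive operator without flat values, and this bound is optimal. A characterization of **RobSelEx** for classes that have learnable cones remains open.
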